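# Least Information Regression: An Efficient and Safe Target for Smoothing without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Local composite-quantile-regression (CQR) smoothing can improve greatly on local least squares, but it relies on symmetric errors to estimate the conditional mean. We ask whether any notion of regression function can be estimated with full efficiency when the errors are neither symmetric nor independent of the covariate. For targets computed from one conditional distribution at a time, the answer is no. A location functional that is at least as efficient as the mean at every finite normal mixture equals the mean plus a constant on those mixtures.

We then introduce the *least information regression function*, which minimizes the Fisher information that the residual carries about the covariate. It is the centre of symmetry when there is one, and it is the usual regression function up to a constant when the errors are independent of the covariate. In general it is not the conditional mean. We consider positive joint densities on $[0,1]^d\times\mathbb R$ that are $\beta$-Hölder in the covariate, $\beta>1$, and infinitely smooth in the response, with regular but possibly very heavy tails. Uniformly over such classes, we estimate the new function with the asymptotic variance of local likelihood with a known error law. We also find its exact asymptotic minimax risk at an interior point, and show that no equivariant regression target has a smaller one.

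**Key words and phrases:** Adaptive estimation; Asymptotic efficiency; Composite quantile regression; Fisher information; Location functional; Nonparametric regression.

## 1 Introduction

In the location–scale model

$$Y=m(T)+\sigma(T)\epsilon, \tag{1.1}$$

where $\epsilon$ is independent of $T$ with mean 0 and variance 1, the function $m$ is usually estimated by local least squares. Kai, Li & Zou (2010) replaced the squared loss by the composite quantile loss of Zou & Yuan (2008). They sought a smoother that is *efficient*, gaining much for non-normal errors, and *safe*, never losing much.

Two features of their results prompt this paper. First, without symmetry the fit converges to an average of conditional quantiles, which need not be $m$. Second, the fitted level and the fitted slope behave differently. As the number of quantiles grows, the level loses its whole advantage over least squares, while the slope keeps the efficiency of the Wilcoxon procedure.

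The natural benchmark is local likelihood with a known error law. It replaces the conditional variance by $1/I(t)$, where $I(t)$ is the Fisher information for location of $Y$ given $T=t$. Classical adaptive estimation reaches this benchmark under symmetry or independence (Stone 1975, Bickel 1982). Linton & Xiao (2007) and Jin, Su & Xiao (2015) gave nonparametric versions in location and location–scale models. Sun, Gai & Lin (2013) and Zhao & Xiao (2014) studied weighted combinations of quantiles. Most recently, Young, Shah & Samworth (2026) reached the benchmark for the conditional mean without symmetry or independence, under moment conditions and smoothness conditions on the error law and on a score estimator. For the mean, some restriction is unavoidable: if the error law may vary as fast as the mean does, the least squares variance cannot be improved uniformly (Remark 4).

Without symmetry, however, the mean is only one of many descriptions of location. Bickel & Lehmann (1975) proposed choosing among them by how precisely they can be estimated. Call a map $P\mapsto\Theta_P(\cdot)$ a *regression target* if replacing $Y$ by $Y+g(T)$ adds $g$ to it. Conditional means, conditional medians and the limit of local CQR are examples. Is there a regression target that can be estimated with variance factor $1/I(t)$, with no structural assumption on the errors?

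We obtain three results.

- No *pointwise* target $\Theta_P(t)=\theta(P_{Y\mid T=t})$ comes within a bounded factor of $1/I$. Moreover, a pointwise target that is never less efficient than the mean on finite normal mixtures is the mean there, up to a constant. We prove a quantitative form of this statement.
- A target that is not pointwise does attain $1/I$. We construct it by integrating an optimally weighted average of quantile slopes. Under the smoothness and tail conditions (A)–(C) of section 5, our estimator has the local likelihood variance, uniformly and in every dimension. The conditional law may change shape with $t$ as fast as the target changes, and its mean need not exist.
- Under the same conditions, the minimax risk for this target at an interior point is asymptotically that of an oracle who knows the conditional error law at every $t$, including the constant. No regression target does better.

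There is no conflict between the first two results, because the average of quantile slopes that we use is not the derivative of any location functional.

Section 2 treats pointwise targets. Section 3 introduces the new target and its estimator, and section 4 gives the minimax theorem. The general theory and the proofs are in section 5.

## 2 Pointwise regression targets

Let $\mathcal N$ be the set of finite mixtures of normal distributions, and let $\sigma^2(F)$ be the variance of $F$. A *location functional* is a map $\theta$ that increases by $y$ when the distribution is shifted by $y$. A *path* in $\mathcal N$ is a family $F_\lambda$, with $\lambda$ in a compact interval, whose weights, means and variances are smooth in $\lambda$, the weights being positive in the interior. Write $i(\lambda)$ for its Fisher information.

We say that $\theta$ *has variance at most* $v(\cdot)$ if $\theta(F_\lambda)$ is continuous along every path and, at interior points,

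$$\limsup_{\lambda'\to\lambda}\frac{|\theta(F_{\lambda'})-\theta(F_\lambda)|}{|\lambda'-\lambda|}\le\{v(F_\lambda)\,i(\lambda)\}^{1/2}. \tag{2.1}$$

**Remark 1.** This is the information inequality. If $\theta$ has an influence function, (2.1) holds with $v$ equal to its variance. That variance replaces $\sigma^2(t)$ in the asymptotic variance of the corresponding local fit. For local linear CQR it is $\sigma^2(t)R_1$, in the notation of Kai, Li & Zou (2010).

**Theorem 2.1.** *Suppose that a location functional $\theta$ on $\mathcal N$ has variance at most $B^2\sigma^2(\cdot)$, where $B\ge1$. Then there is a constant $c$ such that*

$$|\theta(F)-E_FY-c|\le\{12B(B-1)\}^{1/2}\sigma(F)\quad\text{for all }F\in\mathcal N.$$

*In particular, if $\theta$ is never less efficient than the mean, then $\theta(F)=E_FY+c$ on $\mathcal N$.*

The order $(B-1)^{1/2}$ is sharp as $B\downarrow1$. The $\alpha$-trimmed mean has $B=1/(1-2\alpha)$ (Bickel & Lehmann 1975). Near a two-point law with masses $\alpha$ and $1-\alpha$, it is about $\{\alpha/(1-\alpha)\}^{1/2}$ standard deviations from the mean.

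One might still hope to beat the mean at all laws for which it is very inefficient. This also fails. Let $I(F)$ be the Fisher information for location, and let $F_\lambda$ have density

$$f_\lambda(y)\propto\exp\{-(y-\lambda)^2/2+\cos\omega y\},\qquad 0\le\lambda\le2\pi/\omega. \tag{2.2}$$

**Theorem 2.2.** *If a location functional is continuous and satisfies (2.1) along (2.2), then $\sup_\lambda v(F_\lambda)/\sigma^2(F_\lambda)\ge1$. On the other hand, $\inf_\lambda I(F_\lambda)\sigma^2(F_\lambda)\to\infty$ as $\omega\to\infty$. Hence $vI$ is unbounded for any location functional satisfying these assumptions for every $\omega$.*

## 3 Least information regression

Let $(T,Y)$ have a density $p(t,y)$ on $[0,1]^d\times\mathbb R$ satisfying conditions (A)–(C) of section 5. These say that $p$ is positive, $\beta$-Hölder in $t$ for some $\beta>1$, and infinitely smooth in $y$, with derivatives that decay almost as fast as $p$. Let $f_T$ be the design density, and let $\nabla$ be the gradient in $t$. Define

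$$\ell=-\partial_y\log p,\qquad I(t)=E(\ell^2\mid T=t),\qquad a=f_TI,\qquad A(t)=\frac1{a(t)}\int\ell\,\nabla p\,dy .$$

For a candidate regression function $g$, consider the conditional law of the residual $Y-g(T)$ as a family indexed by $t$. Its score is $\nabla\log p(Y\mid T)-\ell\,\nabla g(T)$. The average information that the residual carries about the covariate is therefore

$$E\big|\nabla\log p(Y\mid T)-\ell\,\nabla g(T)\big|^2=\int a\,|\nabla g-A|^2dt+\text{constant}. \tag{3.1}$$

**Definition.** The *least information regression function* $\mu=\mu_P$ is the minimizer of (3.1) over the Sobolev space $H^1([0,1]^d)$ for which $Y-\mu(T)$ has median zero.

The function $a$ is bounded above and away from zero, so $\mu$ exists and is unique. When $d=1$, we simply have $\mu'=A$. Three properties follow from the definition.

1. Replacing $Y$ by $Y+g(T)$, with $g$ continuously differentiable, leaves $a$ unchanged and adds $\nabla g$ to $A$. Thus $\mu$ is a regression target.
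2. If $Y$ given $T=t$ is symmetric about $m(t)$ for every $t$, then $\mu=m$. Indeed, $\ell$ is odd in the residual and the $t$-derivative of the residual density is even, so $A=\nabla m$.
3. In model (1.1), with error score $\ell_F=-f'/f$, we have $A=\nabla m+c_F\nabla\sigma$, where $c_F=E\{\epsilon\ell_F^2(\epsilon)\}/I(F)$. Hence $\mu=m+c_F\sigma+\text{constant}$. With constant $\sigma$, $\mu-m$ is constant, whether or not the errors are symmetric.

**Remark 2.** Let $Q_s(t)$ be the conditional $s$-quantile. Integration by parts gives

$$A(t)=\int_0^1w_t(s)\nabla Q_s(t)\,ds,\qquad w_t(s)=\frac{\partial_y\ell\{t,Q_s(t)\}}{I(t)},\qquad\int_0^1w_t(s)\,ds=1.$$

So $A$ is a composite quantile slope. The weights are those of efficient L-estimation (Chernoff, Gastwirth & Johns 1967), and they are nonnegative for log-concave conditional laws. Athey et al. (2023) use such weights for treatment effects. For $d=1$, solving $\mu'=A$ is an instance of the orthogonalization of Cox & Reid (1987).

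**Remark 3.** For $d\ge2$, $A$ need not be a gradient. If $p(y\mid t)\propto\exp(-y^2/2+t_1\cos y+t_2\sin y)$, then $\partial_1A_2-\partial_2A_1=1-2/e$ at $t=0$.

Even for $d=1$, an increment of $\mu$ depends on the intermediate conditional laws. Let these follow (2.2) with $\lambda=2\pi t/\omega$. The law at $t=1$ is then the law at $t=0$ shifted by $2\pi/\omega$, yet $\mu(1)-\mu(0)=O(\omega^{-3})$. This dependence on the route is how $\mu$ escapes Theorem 2.2. It resembles the non-transitivity of rank comparisons (Brown & Hettmansperger 2002), and the net motion of a body that changes shape cyclically (Shapere & Wilczek 1989).

### 3.1 The estimator

We use $n$ independent observations $(T_i,Y_i)$, and hold out a further $\lceil n/\log n\rceil$ to fix the additive constant. The held-out part does not affect any first-order statement. Put

$$h_0=n^{-1/(2\beta+d)},\quad\delta=h_0^\beta=(nh_0^d)^{-1/2},\quad h_1=h_0/\log n,\quad h_2=h_0^{(\beta-1)/8},\quad\tau=\delta^{3/2}.$$

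To accommodate heavy tails, let $X=\operatorname{arsinh}Y$, and let $q(t,x)$ be the density of $(T,X)$. With $Dq=\partial_x(q/\cosh x)$, we have $\ell=-Dq/q$.

Let $\Pi$ be the polynomials in $t$ of degree less than $\beta$. Take a nonzero, nonnegative $\varpi\in C_c^\infty((0,1)^d)$ and a basis $P_j$ of $\Pi$ that is orthonormal for the weight $\varpi$. Set

$$\Lambda(t,v)=\sum_jP_j(t)P_j(v)\varpi(v),\qquad K_1(t,u)=h_1^{-d}\Lambda\{t,\ t+(u-t)/h_1\}.$$

For $t$ in the cube, $K_1(t,\cdot)$ is supported in the cube within $O(h_1)$ of $t$, and it reproduces $\Pi$. Let $H_2=h_2^{-1}H(\cdot/h_2)$, where $H\in C_c^\infty(\mathbb R)$ is a kernel of order at least $16\beta/(\beta-1)$. Finally, let $J(v)=\chi(v/\tau)/v$, where $\chi:\mathbb R\to[0,1]$ is smooth, is 0 on $(-\infty,1]$ and is 1 on $[2,\infty)$.

1. Compute $\hat q(t,x)=n^{-1}\sum_iK_1(t,T_i)H_2(x-X_i)$.
2. Compute the local information and the local slope,
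$$\hat a=\int(D\hat q)^2J(\hat q)\,dx,\qquad\hat A=-\frac1{\hat a}\int D\hat q\,\nabla\hat q\,J(\hat q)\,dx. \tag{3.2}$$
3. Let $\tilde\mu$ minimize $\int\hat a|\nabla g-\hat A|^2dt$, with the constant chosen so that the held-out residuals have median zero. Set $\tilde\mu=0$ if $\hat a$ vanishes somewhere or the result exceeds $n$ in supremum norm.
4. For a kernel $K$ and a bandwidth $h$, set $\hat\mu(t_0)=\int K(u)\tilde\mu(t_0+hu)\,du$.

### 3.2 Asymptotic properties

By a *regular class* $\mathcal P$ we mean a set of laws that satisfy (A)–(C) with common constants.

**Theorem 3.1.** *Let $\beta>1$, let $t_0$ be an interior point, let $K$ be continuous with compact support, and let $h\asymp h_0$. Uniformly over any regular class,*

$$\hat\mu(t_0)=\int K(u)\mu(t_0+hu)\,du+\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{T_i-t_0}h\Big)\frac{\ell(T_i,Y_i)}{f_T(T_i)I(T_i)}+r_n, \tag{3.3}$$

*where $Er_n^2=o\{1/(nh^d)\}$. Consequently, again uniformly,*

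$$\sqrt{nh^d}\Big\{\hat\mu(t_0)-\int K(u)\mu(t_0+hu)\,du\Big\}\xrightarrow{\mathscr L}N\Big(0,\frac{\int K^2}{f_T(t_0)I(t_0)}\Big). \tag{3.4}$$

The leading bias is just that of smoothing $\mu$. The changing shape of the errors adds nothing to it.

The same efficiency is available for targets arbitrarily close to the conditional mean $m$. For fixed $r>0$, put

$$m_r(t)=\mu(t)+E\{Y-\mu(T)\mid |T-t|\le r\}.$$

This is a regression target. It tends to $m$ as $r\to0$ if $m$ is continuous. It equals $m$ for every $r$ if the errors are conditionally symmetric or independent of $T$.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, suppose that $EY^2<\infty$ and fix $r>0$. Let $\hat m_r(t_0)$ be $\hat\mu(t_0)$ plus the average of $Y-\tilde\mu(T)$ over the held-out points within $r$ of $t_0$. Then*

$$\hat m_r(t_0)-m_r(t_0)=\hat\mu(t_0)-\mu(t_0)+o_p(\delta).$$

### 3.3 Asymptotic relative efficiency

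We always have $1/I(t_0)\le\operatorname{Var}(Y\mid T=t_0)$, with equality only for a normal conditional law. So the variance in (3.4) never exceeds that of local least squares with the same equivalent kernel and bandwidth.

Mean squared errors are directly comparable when the targets agree. Take model (1.1) with $d=1$ and symmetric errors, under (A)–(C), and let $K$ be a symmetric density.

- For the function, take $\beta=2$ and $m\in C^2$.
- For the derivative, take $\beta=3$ and $m\in C^3$, use the kernel $uK(u)/\int u^2K$, and divide by $h$.

The leading biases are then those of local linear and local quadratic fitting. At optimal bandwidths, the asymptotic relative efficiencies with respect to least squares are

$$I(F)^{4/5}\ge1\qquad\text{and}\qquad I(F)^{4/7}\ge1 .$$

For local CQR they are $R_1^{-4/5}$ and $R_2^{-4/7}$. Each $R_j$ is the variance of a function whose covariance with $\ell_F(\epsilon)$ is one. Hence $R_j\ge1/I(F)$ for every number of quantiles.

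**Table 1.** Efficiency relative to local least squares. The CQR entries use nine quantiles and are from Kai, Li & Zou (2010).

| Error law | Function: CQR | Function: new | Derivative: CQR | Derivative: new |
|---|---|---|---|---|
| Normal | 0.966 | 1 | 0.963 | 1 |
| $t_4$ | 1.238 | 1.330 | 1.210 | 1.226 |
| $t_3$ | 1.524 | 1.741 | 1.444 | 1.486 |

## 4 Minimax efficiency among all regression targets

Put $k=\lceil\beta\rceil-1$. Let $[g]_\beta$ be the largest $(\beta-k)$-Hölder constant of the partial derivatives of $g$ of order $k$. In the white noise model on $\mathbb R^d$ one observes

$$Z(\phi)=\int\phi g+W(\phi),\qquad\phi\in C_c^\infty(\mathbb R^d). \tag{4.1}$$

Let $\rho=\rho(\beta,d)$ be the minimax mean squared error for $g(0)$ over $[g]_\beta\le1$, among all estimators; see Donoho & Low (1992). Define

$$\mathcal R_n(L,a_0)=\rho\,L^{2d/(2\beta+d)}(na_0)^{-2\beta/(2\beta+d)}.$$

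Write $P^g$ for the law of $(T,Y+g(T))$ under $P$. Fix a ball $U$ in the cube centred at $t_0$.

**Theorem 4.1.** *Let $\beta>1$ and $L,a_0>0$.*

*(a) Let $\mathcal P$ be a regular class in which every law has $[\mu_P]_\beta\le L$ on $U$ and $f_T(t_0)I(t_0)=a_0$. Then*

$$\inf_{\hat\theta}\sup_{P\in\mathcal P}E_P\{\hat\theta-\mu_P(t_0)\}^2\le\{1+o(1)\}\mathcal R_n(L,a_0).$$

*(b) Let $\Theta$ be any regression target, and let $P_0$ be a known law satisfying (A)–(C) with $f_T(t_0)I(t_0)=a_0$. Then*

$$\inf_{\hat\theta}\ \sup_{[g]_\beta\le L,\ |g|\le1}E_{P_0^g}\{\hat\theta-\Theta_{P_0^g}(t_0)\}^2\ge\{1-o(1)\}\mathcal R_n(L,a_0).$$

*Thus (a) is an equality whenever $\mathcal P$ contains the laws in (b) for some $P_0$ with $\mu_{P_0}=0$ on $U$.*

The laws in (b) form a regular class. So passing from one known error law to any regular class of unknown ones, subject to the constraints in (a), costs nothing to first order.

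**Remark 4.** The proof of (b) also applies to a model in which $Y$ given $T=t$ has law $F_{g(t)}$, where $F_\lambda$ is differentiable in quadratic mean at 0. One then takes $a_0=f_T(t_0)i(0)$.

Let $F_\lambda$ be the exponential tilt with mean $\lambda$ of a centred $F\in\mathcal N$. Then $i(0)=1/\sigma^2(F)$. For the conditional mean, the lower bound in a regular class containing these laws therefore has the least squares variance, however large $I(F)$ is.

## 5 General theory and proofs

The regularity conditions are stated for the density $q$ of $(T,\operatorname{arsinh}Y)$. They must hold for every $\gamma\in(0,1)$ and every integer $j\ge0$.

**(A)** $q(t,x)\le Ce^{-c|x|}$ for some $c>0$, and $q$ is bounded away from zero on each compact set.

**(B)** For $|\alpha|\le k$, the derivatives $\partial_t^\alpha\partial_x^jq$ are continuous and $|\partial_t^\alpha\partial_x^jq|\le C_{j,\gamma}\,q^{1-\gamma}$.

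**(C)** For $|\alpha|=k$,
$$|\partial_t^\alpha\partial_x^jq(t,x)-\partial_t^\alpha\partial_x^jq(t',x)|\le C_{j,\gamma}|t-t'|^{\beta-k}\{q(t,x)+q(t',x)\}^{1-\gamma}.$$

By (B), each power $q^\gamma$ is Lipschitz. So $q$ varies by a bounded factor over distances that are a small multiple of $q^\gamma$. Condition (C) needs checking only over such distances, since otherwise it follows from (B).

By the chain rule, the conditions hold in a location–scale model in which $m$, $\log\sigma$ and $\log f_T$ are $\beta$-Hölder and the errors are normal, logistic, Gumbel or Student, including Cauchy. They also hold for finite mixtures of these models with positive $\beta$-Hölder weights. They are preserved, with common constants, by the shifts in Theorem 4.1(b). The reason is that $\operatorname{arsinh}(\sinh x-g)-x$ and all its derivatives in $(x,g)$ are bounded for $|g|\le1$.

Below, all bounds are uniform over a regular class. The symbol $n^{o(1)}$ denotes a quantity that is $O(n^\gamma)$ for every $\gamma>0$. "With high probability" means with probability $1-O(n^{-M})$ for every $M$.

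By (A), $\sup_t\int q^\gamma dx<\infty$ for every $\gamma>0$. With (B), this shows that $a$ is Lipschitz, that $A$ is bounded, and that

$$\xi_i=\ell(T_i,Y_i)/a(T_i)$$

has conditional mean zero and bounded conditional moments of all orders given $T_i$. Also $a$ is bounded away from zero, because

$$\int\frac{p(t,y)}{1+y^2}\,dy=\int\arctan(y)\,\ell p\,dy\le\frac\pi2\{f_T(t)a(t)\}^{1/2}.$$

We use one result on elliptic equations. Let $b$ be a positive continuous function on the cube. For a vector field $V$, let $u=S_bV$ be the solution with $\int u=0$ of

$$\int b\,\nabla u\cdot\nabla\phi=\int V\cdot\nabla\phi\qquad\text{for all }\phi\in H^1 .$$

Then, for $2\le s<\infty$,

$$\|\nabla S_bV\|_s\le C\|V\|_s, \tag{5.1}$$

where $C$ depends only on $d$, $s$, and the bounds and modulus of continuity of $b$. For $d=1$ this is immediate. In general, reflect across the faces to obtain a periodic equation, and apply the interior $L^s$ estimate for continuous coefficients (Giaquinta & Martinazzi 2012, section 7.1).

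Morrey's inequality now gives $\|S_aV\|_{C^{1/2}}\le C\|V\|_{2d}$. By duality there are nonrandom vector fields $G_t$ with

$$(S_aV)(t)=\int G_t\cdot V,\qquad\|G_t\|_{2d/(2d-1)}\le C. \tag{5.2}$$

Since $\mu-S_a(aA)$ is constant, $\|\nabla\mu\|_{4d}\le C$. The median normalization and (A) then give $\|\mu\|_\infty\le C$.

The results of sections 3 and 4 rest on the following expansion.

**Theorem 5.1.** *Let $\beta>1$. Uniformly over any regular class, with high probability,*

$$\sup_{t\in[0,1]^d}\Big|\tilde\mu(t)-\mu(t)-\frac1n\sum_{i=1}^nK_1(t,T_i)\xi_i\Big|\le\frac{C\delta}{\log n}.$$

The idea is that the dominant error in $\hat A$ is an exact gradient, which step 3 integrates without distortion. The remaining linear error is smoothed away by that same step. Three lemmas make this precise. Write $e=\hat q-q$ and $q_*=\max(q,\tau)$, and put $\eta=\delta/h_2^2$. Our tuning gives

$$\eta/\sqrt\tau=h_0^{1/4},\qquad\eta^2/h_1=\delta\,h_0^{(\beta-1)/2}\log n. \tag{5.3}$$

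**Lemma 5.2.** *For every $\gamma\in(0,1)$, $|Ee|\le C_\gamma h_1^\beta q_*^{1-\gamma}$. With high probability,*

$$|e|+|\partial_xe|+h_1|\nabla e|\le\eta\sqrt{q_*}\quad\text{everywhere}. \tag{5.4}$$

*Proof.* Each $q^\gamma$ is Lipschitz, and $h_1+h_2=o(\tau^\gamma)$ for small $\gamma$. Hence $q_*$ changes only by a factor $1+o(1)$ over a kernel window.

Write $Ee=H_2*(K_1q-q)+(H_2*q-q)$, where $K_1$ acts in $t$ and the convolution acts in $x$. In the first term, subtract the Taylor polynomial in $t$ and use polynomial reproduction and (C). In the second, use (B) and the order of $H$; this term and its first derivatives are $O(\delta^2q_*^{1-\gamma})$. We obtain

$$|Ee|+|\partial_xEe|+h_1|\nabla Ee|\le C_\gamma h_1^\beta q_*^{1-\gamma}.$$

The summands of $\hat q$ are $O\{1/(nh_1^dh_2)\}$, and its variance is $O\{q_*/(nh_1^dh_2)\}$. Since $\delta^2/h_2\le\tau$, Bernstein's inequality gives

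$$|\hat q-E\hat q|\le n^{o(1)}\delta(q_*/h_2)^{1/2}$$

with high probability at each point. Differentiation in $x$ or $t$ costs a factor $h_2^{-1}$ or $h_1^{-1}$, respectively. All the resulting contributions to the left side of (5.4) are $o(\eta\sqrt{q_*})$.

A grid of polynomial size makes the bounds uniform for $|x|\le2\log^2n$. With high probability $\max|X_i|\le\log^2n$. Then $\hat q=0$ for $|x|>2\log^2n$, where (5.4) follows from (A) and (B). ∎

Call a nonrandom function $\kappa(t,x)$ *moderate* if $|\kappa|\le C_\gamma q^{-\gamma}1\{q\ge\tau\}$ for every $\gamma>0$. Such a function is bounded by $n^{o(1)}$.

**Lemma 5.3.** *Let $\kappa$ be moderate, and let $w(t)$ be nonrandom with $\|w\|_{4d/(4d-1)}\le C$. Then $|\iint w\kappa e\,dx\,dt|\le C'\delta/\log n$ with high probability.*

*Proof.* By Lemma 5.2, the expectation is at most $Ch_1^\beta\|w\|_1\le C'\delta/\log n$ in absolute value.

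The random part is a centred average of independent terms. Before centring, these are bounded by $n^{o(1)}\bar w(T_i)$, where $\bar w(u)=\int|w(t)K_1(t,u)|\,dt$. We have $\|\bar w\|_1\le C$, and Hölder's inequality gives $\|\bar w\|_\infty\le Ch_1^{1/4-d}$. So the variance of the average, and the bound on each of its summands, are at most $n^{o(1)}\delta^2h_0^{1/4}$. Bernstein's inequality bounds the random part by $n^{o(1)}\delta h_0^{1/8}$ with high probability. ∎

For a function $\varphi(t,x)$, let $a[\varphi]$ and $A[\varphi]$ be the expressions (3.2) with $\varphi$ in place of $\hat q$. Define

$$\Psi=-\frac{Dq\,J(q)}{a[q]},\qquad z(t)=\int\Psi e\,dx.$$

**Lemma 5.4.** *The function $\Psi$ is moderate. There are a moderate scalar $\kappa_1$, a moderate vector $\kappa_2$ and $c>0$ such that, on the event (5.4), uniformly in $t$,*

$$\hat a-a=\int\kappa_1e\,dx+O(\delta n^{-c}),\qquad\hat A-A=\nabla z+\int\kappa_2e\,dx+O(\delta n^{-c}).$$

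*On this event, $z$ and the two integrals are at most $n^{o(1)}\eta$ in absolute value.*

*Proof.* First consider the effect of truncation. For small $\gamma$,

$$|a[q]-a|+|A[q]-A|\le C\int_{q<2\tau}q^{1-2\gamma}dx\le C\tau^{1-3\gamma}=O(\delta^{5/4}). \tag{5.5}$$

Next let $q_s=q+se$ for $0\le s\le1$. Where $q<\tau/2$, (5.3) and (5.4) give $q_s<\tau$, so the integrands defining $a[q_s]$ and $A[q_s]$ vanish. The set $\{x:q\ge\tau/2\}$ has length $O(\log n)$. On it, $q_s\asymp q$ and

$$|Dq_s|\le n^{o(1)}q,\qquad|\nabla q_s|\le n^{o(1)}q/h_1,\qquad|J^{(j)}(q_s)|\le C_jq^{-1-j}.$$

By (5.4), each differentiation in $s$ multiplies the resulting bound on an integrand by at most $C\eta/\sqrt q$. Hence, for $j=0,1,2$,

$$|\partial_s^ja[q_s]|\le n^{o(1)}\eta^j,\qquad|\partial_s^j(a[q_s]A[q_s])|\le n^{o(1)}\eta^j/h_1 .$$

In particular, $a[q_s]$ stays bounded away from zero. The second-order Taylor remainders of $a[q_s]$ and $A[q_s]$ are therefore at most $n^{o(1)}\eta^2/h_1$. By (5.3), this is $O(\delta n^{-c})$.

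It remains to identify the derivatives at $s=0$. The only term containing $\nabla e$ occurs in the derivative of $A[q_s]$, and it is

$$\int\Psi\,\nabla e\,dx=\nabla z-\int e\,\nabla\Psi\,dx.$$

Every other term contains $e$ or $De$. An integration by parts in $x$ removes $D$ from $e$. The coefficients of $e$ are then sums of bounded factors times $J^{(j)}(q)$ times a product of $j+1$ derivatives of $q$, with $q$ itself allowed as a factor. Each of these derivatives has order at most one in $t$. By (B), the coefficients are moderate, and so is $\Psi$. The last assertion follows from (5.4). ∎

**Proof of Theorem 5.1.** We work on the event (5.4), where $\hat a$ is continuous and bounded away from zero.

*Step 1: the projection.* Let $\mu^\circ=S_{\hat a}(\hat a\hat A)$. Write $\mu^\circ=\mu+z+u+c_n$, where the constant $c_n$ makes $\int u=0$. Subtracting the normal equations of $\mu^\circ$ and $\mu$ gives $u=S_{\hat a}V$, with

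$$V=\hat a(\hat A-A-\nabla z)+(\hat a-a)(A-\nabla\mu).$$

Equivalently, $u=S_a\{V-(\hat a-a)\nabla u\}$. By Lemma 5.4, both $\|V\|_{2d}$ and $\|\hat a-a\|_\infty$ are at most $n^{o(1)}\eta$.

The norm $\|\nabla u\|_{2d}$ is finite by (5.1) for $\hat a$. Applying (5.1) for $a$ and absorbing the small term gives $\|\nabla u\|_{2d}\le n^{o(1)}\eta$. Therefore

$$u=S_aV_0+O(\delta n^{-c})\ \text{ uniformly},\qquad V_0=a\int\kappa_2e\,dx+(A-\nabla\mu)\int\kappa_1e\,dx .$$

By (5.2), $(S_aV_0)(t)$ is a finite sum of terms of the form in Lemma 5.3, with weights bounded by $C|G_t|(1+|\nabla\mu|)$. Hölder's inequality bounds these weights in $L^{4d/(4d-1)}$. Thus $(S_aV_0)(t)=O(\delta/\log n)$ with high probability, simultaneously on a grid of mesh $n^{-2}$. Since $\|S_aV_0\|_{C^{1/2}}\le1$ for large $n$, we conclude that

$$\|u\|_\infty\le C\delta/\log n .$$

*Step 2: the constant.* Put $\Delta=z+u$. Step 3 of the estimator returns $\mu+\Delta$ plus the held-out median of $Y-\mu(T)-\Delta(T)$. Given the main sample, this variable has distribution function

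$$\tfrac12+\int p\{t,\mu(t)\}\{y+\Delta(t)\}\,dt+O(y^2+\|\Delta\|_\infty^2).$$

The weight $p\{t,\mu(t)\}$ is nonrandom, bounded and bounded away from zero. Its integral against $\Delta$ is $O(\delta/\log n)$, by Step 1 and Lemma 5.3 with $\kappa=\Psi$. Also $\|\Delta\|_\infty^2=O(\delta n^{-c})$.

With high probability, the held-out empirical distribution function has uniform error at most $n^{-1/2}\log^2n=o(\delta/\log n)$. So the median is $O(\delta/\log n)$. The fallback value 0 is not used, and

$$\tilde\mu=\mu+z+O(\delta/\log n).$$

*Step 3: the linear term.* Lemma 5.2 gives $Ez=O(h_1^\beta)$. Moreover, $z-Ez$ is the centred average of $K_1(t,T_i)\bar\Psi(t,X_i)$, where $\bar\Psi(t,x')=\int\Psi(t,x)H_2(x-x')\,dx$.

Suppose that $T_i$ is in the window at $t$. If $q(T_i,X_i)\ge4\tau$, then $\Psi=\ell/a[q]$ throughout the relevant windows, and the first derivatives of $\ell/a$ there are $n^{o(1)}$. With (5.5), this gives $|\bar\Psi(t,X_i)-\xi_i|=O(n^{-c})$. The opposite event has conditional probability $O(\tau^{1/2})$ given $T_i$.

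Hence $\bar\Psi(t,X_i)-\xi_i$ has conditional second moment $O(n^{-c})$, and each of its higher conditional moments is $n^{o(1)}$. By Rosenthal's inequality, the $M$th absolute moment of $z-Ez-n^{-1}\sum_iK_1(t,T_i)\xi_i$ is at most

$$C_M\big[\{n^{-c}/(nh_1^d)\}^{M/2}+n^{o(1)}(nh_1^d)^{1-M}\big].$$

As $M$ is arbitrary, this difference is at most $\delta/\log n$ with high probability. Its Lipschitz constant in $t$ is polynomially bounded with high probability, so a grid argument completes the proof. ∎

**Proof of Theorem 3.1.** The substitution $v=t+(u-t)/h_1$ shows that $\int K_1(t,u)\,dt=1+O(h_1)$ for $u$ near $t_0$. Since $h_1/h\to0$ and $K$ is uniformly continuous,

$$\int K\{(t-t_0)/h\}K_1(t,u)\,dt=K\{(u-t_0)/h\}+o(1)$$

uniformly in $u$. The integral and the main term both vanish outside an $O(h)$ neighbourhood of $t_0$. As $E(\xi_i\mid T_i)=0$, the $o(1)$ term contributes variance $o(\delta^2)$.

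Now integrate the expansion in Theorem 5.1 against the kernel. The exceptional event is negligible in mean square, because $|\tilde\mu|\le n$ and $\xi_i$ has moments of all orders. This proves (3.3). Finally, $f_T(t)E(\xi_i^2\mid T_i=t)=1/a(t)$, so Lyapunov's theorem gives (3.4). ∎

**Proof of Corollary 3.2.** The function $\tilde\mu$ depends on the held-out data only through an additive constant, apart from the negligible fallback event. Hence the held-out averages of $Y-\mu(T)$ and of $(\tilde\mu-\mu)(T)$ over the ball differ from their population averages by $O_p\{(\log n/n)^{1/2}\}$. By Theorem 5.1, the population average of $\tilde\mu-\mu$ over the ball is $O_p(n^{-1/2}+\delta/\log n)$. All these terms are $o_p(\delta)$. ∎

**Proof of Theorem 2.1.** Along any path, $\theta$ changes by at most $B\int\sigma(F_\lambda)i(\lambda)^{1/2}d\lambda$. We use three kinds of path.

(i) *Rescaling.* For $N(0,s^2)$, the integrand is $\sqrt2$. Hence $c=\lim_{s\to0}\theta\{N(0,s^2)\}$ exists.

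(ii) *Mixing.* For $(1-\lambda)F+\lambda G$, with densities $f$ and $g$,

$$i(\lambda)\le\frac1{\lambda(1-\lambda)}\qquad\text{and}\qquad i(\lambda)\le\frac{\|f-g\|_1}{\min(\lambda,1-\lambda)}.$$

So $\theta(F)-\theta(G)\to0$ if $\|f-g\|_1\to0$ while the second moments stay bounded.

(iii) *Tilting.* The densities proportional to $e^{\lambda y}f(y)$ remain in $\mathcal N$. Both $i(\lambda)$ and the derivative of the mean equal $\sigma^2(F_\lambda)$. So $\theta$ changes by at most $B$ times the change in the mean.

By equivariance, we may assume that $F$ has mean 0. Write $\sigma=\sigma(F)$ and fix $M>\sigma$. For small $s$, $F$ is the convolution of another law with $N(0,s^2)$. Replace that law by its conditional means on a sufficiently fine finite partition. This gives $F_s=\sum_j\pi_jN(y_j,s^2)$, with mean 0, variance at most $\sigma^2$, and $\|f_s-f\|_1\to0$. By (ii), $\theta(F_s)\to\theta(F)$ as $s\to0$.

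Let $\pi$ be the total weight of the components with $y_j>M$. Delete them and renormalize to obtain $G_s$. Cantelli's inequality gives $\pi/(1-\pi)\le\sigma^2/M^2$. The variance between the deleted and retained groups is at most $\sigma^2$, so

$$E_{G_s}Y\ge-\sigma\{\pi/(1-\pi)\}^{1/2}\ge-\sigma^2/M .$$

The deleted components have second moments greater than $\sigma^2$. Thus every law on the segment from $G_s$ to $F_s$ has variance at most $\sigma^2$, and (ii) gives

$$|\theta(F_s)-\theta(G_s)|\le2B\sigma\arcsin\sqrt\pi\le2B\sigma^2/M .$$

Now mix $G_s$ with $N(M+\sqrt s,s^2)$, giving the new component weight $s$. This changes $\theta$ and the mean by $o(1)$. Then tilt with $\lambda=1/s$. Every component mean moves by $s$. The weight of the $j$th old component, relative to the new one, becomes at most $\pi_je^{-1/\sqrt s}/\{s(1-\pi)\}$.

The tilted law is therefore $o(1)$ from $N(M+\sqrt s+s,s^2)$ in $L^1$. It has bounded second moment and mean $M+o(1)$. By (i) and (ii), its value of $\theta$ is $c+M+o(1)$. By (iii),

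$$\theta(G_s)\ge c+M-B(M+\sigma^2/M)-o(1).$$

Combining these bounds and letting $s\to0$ yields

$$\theta(F)-c\ge-(B-1)M-3B\sigma^2/M.$$

Take $M=\sigma\{3B/(B-1)\}^{1/2}$ if $B>1$, and let $M\to\infty$ if $B=1$. The reflected argument gives the upper bound. ∎

**Proof of Theorem 2.2.** The family (2.2) is an exponential tilt, and its last member is its first member shifted by $2\pi/\omega$. So $\theta$ and the mean both increase by $2\pi/\omega$. If $v\le B^2\sigma^2$ along the family with $B<1$, this contradicts the calculation in (iii).

Also, $f_\lambda$ is at least $e^{-2}$ times the $N(\lambda,1)$ density. Hence $\sigma^2(F_\lambda)\ge e^{-2}$, and

$$I(F_\lambda)=E(Y-\lambda+\omega\sin\omega Y)^2\ge c\,\omega^2$$

for large $\omega$, uniformly in $\lambda$. ∎

Theorem 4.1 needs an approximation lemma for (4.1). Its proof combines the minimax theorem with an argument of Hunt–Stein type. Fix $K\in C_c^\infty$ with $\int KP=P(0)$ for all $P\in\Pi$. Let $\mathcal A$ consist of the estimators

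$$Z(K)+\Gamma\{Z(\phi_1),\dots,Z(\phi_r)\}, \tag{5.6}$$

where $r$ is finite, each $\phi_j\in C_c^\infty$ is orthogonal to $\Pi$, and $\Gamma$ is bounded and Lipschitz.

**Lemma 5.5.** *The infimum $\rho_+$ over $\mathcal A$ of the maximum risk equals $\rho$. So does the supremum $\rho_-$ of the Bayes risk over priors on finitely many compactly supported $g$ with $[g]_\beta\le1$.*

*Proof.* Clearly $\rho_-\le\rho\le\rho_+<\infty$. We show that $\rho_-\ge\rho_+$.

Let $\mathcal H_0$ consist of the $g$ with $[g]_\beta\le1$ whose Taylor polynomial of degree $k$ at 0 vanishes. This set is compact under local uniform convergence. The risk of (5.6) is unchanged by adding a member of $\Pi$ to $g$. It is continuous on $\mathcal H_0$ and convex in the estimator.

By the minimax theorem (Fan 1953), there is a prior on $\mathcal H_0$ whose Bayes risk within $\mathcal A$ is $\rho_+$. Let $\mathcal G$ be the $\sigma$-field generated by the $Z(\phi)$ with $\phi\perp\Pi$, and put $\zeta_0=Z(K)$. The corrections $\Gamma$ are dense in $L^2(\mathcal G)$, so $\rho_+=E\operatorname{Var}(\zeta_0\mid\mathcal G)$ under this prior.

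Complete $K$ to a system of $N=\dim\Pi$ test functions dual to the Taylor coefficients, and let $\zeta$ be the vector of their observations. Add to $g$ an independent polynomial whose coefficient vector $b$ is uniform on $[-M,M]^N$. The data are now equivalent to $\mathcal G$ and $b+\zeta$. Estimating $g(0)$ is equivalent to estimating $\zeta_0$.

Restrict the loss to the event $\{|\zeta|_\infty\le\sqrt M,\ |b+\zeta|_\infty\le M-\sqrt M\}$. On this event the conditional density of $b+\zeta$, given $\zeta$ and $\mathcal G$, is constant. The Bayes risk among all estimators is therefore at least

$$(1-M^{-1/2})^N\inf_{\Gamma\ \mathcal G\text{-measurable}}E\big[(\zeta_0-\Gamma)^2\,1_M\big],\qquad 1_M=1\{|\zeta|_\infty\le\sqrt M\}.$$

The infimum equals $E(\zeta_0^21_M)-E\{E(\zeta_01_M\mid\mathcal G)^2/E(1_M\mid\mathcal G)\}$, with $0/0=0$. By dominated convergence, it tends to $\rho_+$ as $M\to\infty$.

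Fix $M$. Functions in the support of the new prior satisfy $|\partial^\alpha g(t)|\le C_M(1\vee|t|)^{\beta-|\alpha|}$ for $|\alpha|\le k$. Put $\omega_R(t)=1-\chi(R^{-1}\log|t|)$. Its derivatives of order $j\ge1$ are $O(R^{-1}|t|^{-j})$, and they vanish for $|t|\le1$.

For $|\alpha|=k$, the difference $\partial^\alpha(\omega_Rg)-\omega_R\partial^\alpha g$ is thus $O(|t|^{\beta-k}/R)$, with gradient $O(|t|^{\beta-k-1}/R)$. Its Hölder constant is $O(1/R)$. Also, for $|t|\le|t'|$,

$$|\partial^\alpha g(t)|\,|\omega_R(t')-\omega_R(t)|\le\frac{C_M}R(1\vee|t|)^{\beta-k}\log\Big(1+\frac{|t'-t|}{1\vee|t|}\Big)\le\frac{C'_M}R|t'-t|^{\beta-k}.$$

Hence $[c_R\omega_Rg]_\beta\le1$ for some constants $c_R\uparrow1$.

Data with drift $c_R\omega_Rg$ can be simulated from data with drift $g$, by multiplying by $c_R\omega_R$ and adding independent noise. The transformed prior therefore has at least $c_R^2$ times the previous Bayes risk. It is carried by functions with a common compact support, forming a compact set in the supremum norm. Moving it to a fine finite net changes the bounded target, and the law of the data in total variation, by arbitrarily little. Let $R\to\infty$ and then $M\to\infty$. ∎

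**Proof of Theorem 4.1.** Put $h=(na_0L^2)^{-1/(2\beta+d)}$. Then $\mathcal R_n=\rho L^2h^{2\beta}$ and $nh^da_0L^2h^{2\beta}=1$.

(a) Fix $\gamma>0$. By Lemma 5.5, some rule (5.6) has maximum risk at most $\rho+\gamma$. Apply it to

$$Z_n(\phi)=(Lh^\beta)^{-1}\int\phi(u)\,\tilde\mu(t_0+hu)\,du,$$

and multiply the result by $Lh^\beta$.

Take any sequence $P_n\in\mathcal P$. The Taylor polynomial of $\mu_{P_n}$ at $t_0$ contributes exactly $\mu_{P_n}(t_0)$ to the estimate. Subtract it, rescale the argument by $h$, and divide by $Lh^\beta$. Along a subsequence, the resulting functions converge locally uniformly to some $g\in\mathcal H_0$.

By (3.3), the corresponding statistics converge jointly, in law and in second moments, to those of (4.1) with drift $g$. Since $\Gamma$ is bounded and continuous, the risk divided by $L^2h^{2\beta}$ converges to the white noise risk at $g$. This is at most $\rho+\gamma$, and $\gamma$ was arbitrary.

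(b) By equivariance, $\Theta_{P_0^g}(t_0)$ is a known constant plus $g(t_0)$. Take a finite prior from Lemma 5.5. For each $g$ in its support, put $g_n(t)=Lh^\beta g\{(t-t_0)/h\}$. These functions satisfy the constraints in (b) for large $n$.

By (B), $\partial_y^2\sqrt p$ is bounded in $L^2(dy)$ uniformly in $t$. So the conditional location families are uniformly differentiable in quadratic mean. The standard likelihood expansion gives, under $P_0$,

$$\log\frac{d(P_0^{g_n})^n}{dP_0^n}=\sum_ig_n(T_i)\ell(T_i,Y_i)-\frac n2\int g_n^2a\,dt+o_p(1)\ \xrightarrow{\mathscr L}\ W(g)-\frac12\int g^2,$$

jointly over the support of the prior. These limits are the log likelihood ratios of (4.1).

The parameter set is finite, and estimates may be restricted to the convex hull of the target values. Hence the normalized Bayes risks converge. Lemma 5.5 completes the proof. ∎

## 6 Discussion

The loss of efficiency under asymmetric, heterogeneous errors comes from the convention that separates the regression function from the error. Every pointwise convention incurs it at some laws. For smooth conditional laws, the least information convention does not.

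The result has limits.

- **The target.** If the conditional mean itself is required, Remark 4 applies. The function $\mu$ depends on the conditional laws at other covariate values, and its quantile weights can be negative. For $d\ge2$, its shape also depends on the design density and on the scaling of the covariates, unless $A$ is a gradient. It is not the only efficient target, as Corollary 3.2 shows.
- **Smoothness.** Conditions (A)–(C) exclude densities with kinks, such as the Laplace density. The restriction $\beta>1$ makes the quadratic remainder in (5.3) negligible. We have not determined the weakest possible conditions.
- **Implementation.** The tuning in section 3.1 uses $\beta$ and was chosen to keep the proof short. The minimax rule in Theorem 4.1(a) also uses $L$ and $a_0$. We make no claim about performance in small samples.
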